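# A limit to structural completeness in lattice grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concatenation in a partial syntactic concept lattice is not associative, so in general only some bracketings of a sentence are derivations. For a regular language the contexts can be chosen so that all of them are. We ask how close a non-regular language can come to this. We show that if a fixed positive fraction of the bracketings of every sentence are derivations, then the language is regular. More precisely, for a non-regular language there is a $k$ such that the worst fraction among sentences of length at most $n$ is infinitely often at most $1/\log^{(k)} n$, where $\log^{(k)}$ is the $k$-fold logarithm. Conversely, for every $k$ we construct a grammar for a non-regular language that keeps the fraction above $1/\log^{(k)} n$. Both results also hold for context free grammars. The first rests on a version of Myhill's theorem that tolerates exceptions.

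## 1 Introduction

How much constituent structure does a language force on its grammar? A sentence has exponentially many binary bracketings, and a grammar is *structurally complete* if every bracketing of every sentence is the shape of a derivation. Such a grammar makes no commitment about constituents.

Clark [1, 2] represents a language by a finite fragment of its syntactic concept lattice, determined by a finite set of contexts. Concatenation is associative in the full lattice but generally not in the fragment, and so his parser takes a meet over all bracketings. He remarks that more contexts give more derivations, and that for a regular language enough contexts give structural completeness.

For a non-regular language this is impossible, since left branching derivations can be checked by a finite automaton. But that argument excludes one tree out of exponentially many. It leaves open that 99% of the bracketings of each sentence are derivations, or that the meet over all bracketings could be replaced by a meet over ten random ones. A random bracketing has deep centre embedding, and a finite automaton has no evident way to evaluate it.

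We show that neither can happen, and that both very nearly can. No constant fraction is attainable for a non-regular language, but a fraction such as $1/\log\log\log\log n$ is. The contributions of this paper are:

1. a proof that a language is regular as soon as some finite set of categories passes the substitution test at all but boundedly many occurrences of each string per sentence (Theorem 1);
2. a proof that a lattice grammar for a non-regular language needs at least an iterated logarithm of random bracketings, even when it may combine them by meets (Theorem 2);
3. an isolated cut point theorem for random bracketings, which allows errors in both directions (Theorem 3);
4. grammars showing that every iterated logarithm suffices for some non-regular language (Theorem 4).

## 2 Lattice grammars and bracketings

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Let $L\subseteq\Sigma^*$, and let $F$ be a finite set of contexts $(l,r)$ that includes $(\lambda,\lambda)$. Each $C\subseteq F$ determines a set of strings $\{w \mid lwr\in L \text{ for all } (l,r)\in C\}$. We identify the concepts of the *partial lattice* $\mathfrak B(L,F)$ of [1] with these sets, ordered by inclusion. We write $\mathcal C(w)$ for the least concept containing $w$, and $X\circ Y$ for the least concept containing $XY$.

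Our negative results use only the following structure.

**Definition 1.** A *lattice grammar* $G$ consists of a finite lattice $\mathfrak A$, a binary operation $\circ$ on $\mathfrak A$ that is monotone in each argument, a map $\iota:\Sigma\to\mathfrak A$, and a goal $\mathbf s\in\mathfrak A$.

A *span* of $w=a_1\dots a_n$ is a pair $(i,j)$ with $0\le i<j\le n$. It carries the string $w_{i,j}=a_{i+1}\dots a_j$. Two spans *cross* if they share a letter and neither contains the other. A *bracketing* of $w$ is the set of spans of the nodes of a full binary tree whose leaves spell $w$.

**Definition 2.** Let $\mathcal S$ be a union of one or more bracketings of $w$. Put $\phi_{\mathcal S}(i,i+1)=\iota(a_{i+1})$, and for longer spans in $\mathcal S$ put
$$\phi_{\mathcal S}(i,j)=\bigwedge_{h\,:\,(i,h),(h,j)\in\mathcal S}\phi_{\mathcal S}(i,h)\circ\phi_{\mathcal S}(h,j).\tag{1}$$
We say that $\mathcal S$ *derives* $w$ if $\phi_{\mathcal S}(0,n)\le\mathbf s$. When $\mathcal S$ consists of all spans we write $\phi(w)$ for $\phi_{\mathcal S}(0,n)$. The *sentences* of $G$ are the members of $L(G)=\{w\in\Sigma^+\mid\phi(w)\le\mathbf s\}$.

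Enlarging $\mathcal S$ can only lower $\phi_{\mathcal S}$, so only sentences are ever derived.

The partial lattice $\mathfrak B(L,F)$ is a lattice grammar with $\iota(a)=\mathcal C(a)$ and goal $L$, and $\phi$ is then Clark's map. A context free grammar in Chomsky normal form is also a lattice grammar. Take the sets of non-terminals under reverse inclusion, let $X\circ Y$ consist of the $V$ having a rule $V\to V_1V_2$ with $V_1\in X$ and $V_2\in Y$, let $\iota(a)=\{V\mid V\to a\}$, and let the goal be $\{S\}$. Then a single bracketing derives $w$ exactly when it is the shape of a parse tree.

**Definition 3.** Let $p_m(w)$ be the probability that the union of $m$ independent uniformly random bracketings derives $w$. Let $\rho_G(n)$ be the minimum of $p_1(w)$ over sentences of length at most $n$, or $1$ if there are none. Let $m_G(n)$ be the least $m\geq 1$ such that $p_m(w)\ge1/2$ for all these sentences.

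Structural completeness means that $\rho_G(n)=1$ for all $n$. The number $m_G(n)$ is finite, since a large enough sample probably contains every span. As $p_m\ge1-(1-p_1)^m$, we have
$$m_G(n)\le\lceil1/\rho_G(n)\rceil.\tag{2}$$

*Example 1.* Take the rules $S\to AB\mid AT\mid UB$, $T\to SB$, $U\to AS$, $A\to a$ and $B\to b$. The sentence $a^nb^n$ has $2^{n-1}$ parse trees, out of about $16^n$ bracketings. This exponential decay is what one might expect of every non-regular language.

Logarithms are to base 2.

## 3 Deleting a substring

Suppose that strings have been given finitely many colours in an arbitrary way. We show that every long string has a single deletion that can be viewed, in many different ways, as replacing a substring by a short one of the same colour. The nested repetitions in the proof are modelled on Zimin's unavoidable words [3].

Fix $\kappa:\Sigma^+\to\Omega$, where $|\Omega|=c$, and any function $K:\mathbb N\to\mathbb N$. Put $N_0=1$, and for $1\le s\le c$ put
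$$R_s=c^2\bigl(K(N_{s-1})+1\bigr)N_{s-1},\qquad N_s=R_s\bigl(|\Sigma|^{R_s}+1\bigr).\tag{3}$$

**Lemma 1.** *For every string $z$ of length $N_c$ there are a shorter string $z^-$, a number $d$, and more than $K(d)$ pairs of factorisations*
$$z=\alpha v\beta,\qquad z^-=\alpha u\beta$$
*with distinct prefixes $\alpha$, such that $1\le|u|\le d$ and $\kappa(u)=\kappa(v)$.*

*Proof.* We build a tree of spans, called segments. A segment of level $s$ has length $N_s$, and the root is $(0,N_c)$. Cut a segment of level $s\ge1$ into $|\Sigma|^{R_s}+1$ windows of length $R_s$, and fix two windows that carry the same string. Call the left one the *source*, and call the distance between their starting points the *shift*. Cut the source into $c^2(K(N_{s-1})+1)$ segments of level $s-1$. These are the children. We will use the following property.

(∗) Translating a subspan of the source by the shift preserves the string that it carries, and keeps it inside the segment.

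Consider a branch of the tree, ending in the segment $(i,i+1)$, and let $h_s$ be the shift of its segment of level $s$. Put $j_s=i+1+h_1+\dots+h_s$. By induction and (∗), the span $(i,j_s)$ lies inside the segment of level $s$. Two of the $c+1$ strings $z_{i,j_0},\dots,z_{i,j_c}$ have the same colour. Label the branch with their indices $(s,t)$, where $s<t$.

There are at most $c^2$ labels, so some label $(s,t)$ is borne by at least a fraction $1/c^2$ of the branches. By averaging, the same is true of the branches through some one segment $D$ of level $s+1$. Hence more than $K(N_s)$ branches through $D$ have this label. Put $d=N_s$.

These branches share their segments of levels $s+1,\dots,c$, and so they share the number $h=h_{s+1}+\dots+h_t>0$. Let $(a,b)$ be the source of $D$. Applying (∗) at levels $s+1,\dots,t$ gives $z_{a,b}=z_{a+h,b+h}$. Consequently the string
$$z^-=z_{0,j}\,z_{j+h,N_c}$$
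is the same for every $j$ with $a\le j\le b$. Each of our branches has $a\le j_s\le b$ and $j_t=j_s+h$. It therefore gives the required factorisations, with $\alpha=z_{0,i}$, $u=z_{i,j_s}$, $v=z_{i,j_t}$ and $\beta=z_{j_t,N_c}$. Distinct branches have distinct $i$. ∎

## 4 Substitution with exceptions

By Myhill's theorem, $L$ is regular if and only if there is a finite colouring for which $l$, $r$ and the colour of $u$ always determine whether $lur\in L$. We now allow this to fail occasionally.

**Definition 4.** A *predictor* consists of a finite colouring $\kappa:\Sigma^+\to\Omega$ and an arbitrary function $J:\Sigma^*\times\Omega\times\Sigma^*\to\{0,1\}$. The span of $u$ in $lur$ is an *exception* for $L$ if $J(l,\kappa(u),r)$ differs from the truth value of $lur\in L$.

A suffix $y$ *distinguishes* $x$ and $x'$ if exactly one of $xy$ and $x'y$ is in $L$. The strings $x,x'$ are *$n$-dissimilar* if they are distinguished by some $y$ with $|xy|,|x'y|\le n$. We allow $n=\infty$.

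**Lemma 2.** *Suppose that, for every $d$, every string of length at most $n$ has at most $e(d)$ exceptions of length at most $d$. Let $N=N_c$ be given by (3) with $K=2e$, and let $H=(2e(N)+1)N$. Then any two $n$-dissimilar strings are distinguished by a suffix of length less than $H$.*

*Proof.* Let $y$ be a shortest suffix distinguishing two such strings $x,x'$, and suppose that $|y|\ge H$. Then $y$ has $2e(N)+1$ disjoint substrings of length $N$. One of them, $z$, contains no span that is an exception in $xy$ or in $x'y$. Apply Lemma 1 to $z$, and let $y^-$ be the result of replacing $z$ by $z^-$ in $y$.

We have more than $2e(d)$ pairs of factorisations. So for one of them the span of $u$ is an exception neither in $xy^-$ nor in $x'y^-$. The span of $v$ lies inside $z$, so it is an exception neither in $xy$ nor in $x'y$.

Now $v$ in $xy$ and $u$ in $xy^-$ have the same context and the same colour, and $J$ is right about both. Hence $xy\in L$ if and only if $xy^-\in L$. The same holds for $x'$. Thus $y^-$ is a shorter distinguishing suffix, a contradiction. ∎

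Say that an occurrence of $u$ in a string $lur\in L$ *fails the substitution test* for $F$ if $l\,\mathcal C(u)\,r\not\subseteq L$, where $\mathcal C(u)$ is taken in $\mathfrak B(L,F)$.

**Theorem 1.** *For any language $L$ the following are equivalent.*

1. *$L$ is regular.*
2. *There is a finite $F$ such that, for each $u\in\Sigma^+$, the number of occurrences of $u$ in a member of $L$ that fail the substitution test is bounded.*
3. *There is a predictor such that, for each $u\in\Sigma^+$, the number of occurrences of $u$ in a string that are exceptions is bounded.*

*The bounds may depend on $u$ in any way.*

*Proof.* A regular language has finitely many classes of contexts. If $F$ meets each class then no occurrence fails, so (1) implies (2).

Given (2), take $\kappa=\mathcal C$, and let $J(l,X,r)=1$ if and only if $lXr\subseteq L$. The exceptions are exactly the failing occurrences, which gives (3).

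Given (3), Lemma 2 applies with $n=\infty$, since there are finitely many $u$ of each length. So the Nerode class of a string is determined by finitely many suffixes, and $L$ is regular. ∎

## 5 Random bracketings

Let $t_n$ be the number of bracketings of $n$ letters. This is a Catalan number, and $t_{n+1}/t_n=4-6/(n+1)$. Contracting a span of length $a+1$ to one letter shows that a random bracketing contains that span, with a prescribed subtree below it, with probability
$$t_{n-a}/t_n\ge4^{-a}.\tag{4}$$

Take $m$ independent random bracketings of a string, and let $T_I$ be the event that the span $I$ belongs to all of them.

**Lemma 3.** *Let $U$ be any event and let $0<\delta\le1$. At most $4d^2\,4^{dm}/\delta^2$ spans $I$ of length at most $d$ satisfy $\bigl|\Pr[U\mid T_I]-\Pr[U]\bigr|\ge\delta$.*

*Proof.* Sort these spans by length, by starting point modulo $d$, and by the sign of the difference. This gives at most $2d^2$ families, each consisting of disjoint spans. Since $3dm\le4^{dm}$, it suffices to show that the size $K$ of a family is at most $(4^{dm}+3dm)/\delta^2$. We may assume that $K\ge3dm$.

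Let the string have length $n$, and let $I\ne I'$ in the family have lengths $a+1$ and $b+1$. Then $n-a-b\ge K$, and so
$$\frac{\Pr[T_I\cap T_{I'}]}{\Pr[T_I]\Pr[T_{I'}]}=\Bigl(\frac{t_n}{t_{n-a}}\cdot\frac{t_{n-a-b}}{t_{n-b}}\Bigr)^{m}\le\Bigl(1-\frac3{2K}\Bigr)^{-dm}\le1+\frac{3dm}K .$$
Let $Z$ be the average of $\mathbf 1_{T_I}/\Pr[T_I]$ over the family. It has mean 1, and by (4) and the inequality above its variance is at most $(4^{dm}+3dm)/K$. The differences have the same sign, so $|\mathbb E[\mathbf 1_U(Z-1)]|\ge\delta$. By the Cauchy–Schwarz inequality the variance is at least $\delta^2$. ∎

**Lemma 4.** *Suppose that the span $I$ of $u$ in $lur$ belongs to $\mathcal S$ and crosses no span of $\mathcal S$. Then the value of the whole string under $\phi_{\mathcal S}$ depends on the inside of $I$ only through $\phi_{\mathcal S}(I)$. If moreover $\mathcal S$ derives $lur$ and $\phi(v)=\phi(u)$, then $lvr\in L(G)$.*

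*Proof.* Call a span of $\mathcal S$ outer if it contains $I$ or is disjoint from $I$. When an outer span other than $I$ is split in (1), the split point is not strictly inside $I$, since otherwise one of the parts would cross $I$. So both parts are outer, which proves the first claim.

Each outer span has a counterpart in $lvr$. We have $\phi(v)=\phi(u)\le\phi_{\mathcal S}(I)$. By induction and monotonicity, the value under $\phi$ of each counterpart is at most the value under $\phi_{\mathcal S}$ of the original span. Hence $\phi(lvr)\le\mathbf s$. ∎

We need one result from the literature.

**Fact** (Karp [4]; Kaneps and Freivalds [5]; see [6]). *If $L$ is not regular, then for infinitely many $n$ there are at least $n/2$ pairwise $n$-dissimilar strings.*

The plan of contradicting a bound of this kind is taken from Dwork and Stockmeyer [7].

**Theorem 2.** *Let $G$ be a lattice grammar whose language is not regular. Then there is a $k$ such that, for infinitely many $n$,*
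$$m_G(n)\ge\log^{(k)}n\qquad\text{and}\qquad\rho_G(n)\le1/\log^{(k)}n .$$
*In particular, if a fixed positive fraction of the bracketings of every sentence are derivations, then the language is regular.*

*Proof.* Take the predictor with $\kappa=\phi$, where $J(l,X,r)=1$ if and only if $lvr\in L(G)$ for all $v$ with $\phi(v)=X$. Exceptions occur only in sentences.

Fix $n$ and put $m=m_G(n)$. Given a sentence of length at most $n$, let $U$ be the event that the union of $m$ random bracketings derives it. Then $\Pr[U]\ge1/2$. If $I$ is an exception then $\Pr[U\mid T_I]=0$, by Lemma 4. So by Lemma 3 the hypothesis of Lemma 2 holds with $e(d)=16d^2\,4^{dm}$.

It follows that there are at most $2^{(|\Sigma|+1)^H}$ pairwise $n$-dissimilar strings. By (3), this number is obtained from $m$ by a sequence of additions, multiplications and exponentiations that depends only on $G$. The Fact now gives a $k_0$ such that $m_G(n)\ge\log^{(k_0)}n$ for infinitely many $n$. By (2), both claims hold with $k=k_0+1$. ∎

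So far a bracketing could only err by missing a sentence. The method also handles errors in both directions, giving an analogue of Rabin's theorem on probabilistic automata [8].

**Theorem 3.** *Let $G$ be a lattice grammar and let $m\ge1$. Suppose that there are $\theta$ and $\varepsilon>0$ with $|p_m(w)-\theta|>\varepsilon$ for all $w\in\Sigma^+$. Then $\{w\mid p_m(w)>\theta\}$ is regular.*

*Proof.* We may assume that $\varepsilon\le 1$. Let $\nu_u$ be the distribution of the value of $u$ under the union of $m$ random bracketings. Let $I$ be the span of $u$ in $lur$, and let $U$ be the event that $lur$ is derived. Given $T_I$, the parts of the bracketings inside and outside $I$ are independent and uniform. So by Lemma 4
$$\Pr[U\mid T_I]=\sum_{X\in\mathfrak A}\nu_u(X)\,g(l,X,r),$$
where the numbers $g(l,X,r)\in[0,1]$ do not depend on $u$.

Choose a finite set $\Omega$ of distributions on $\mathfrak A$ such that each $\nu_u$ is within $\ell_1$-distance $\varepsilon/2$ of some $\kappa(u)\in\Omega$. Let $J(l,\nu,r)=1$ if and only if $\sum_X\nu(X)g(l,X,r)>\theta$. Every exception satisfies $|\Pr[U\mid T_I]-\Pr[U]|\ge\varepsilon/2$. Now apply Lemma 3 and Theorem 1. ∎

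## 6 Nearly complete grammars

The tower of exponentials in (3) may look like an artefact of the proof. In fact no single $k$ will do in Theorem 2.

**Theorem 4.** *For every $k$ there is a lattice grammar $G$ with a non-regular language such that $\rho_G(n)\ge1/\log^{(k)}n$ for all large $n$. We may take $G$ to be either a context free grammar in Chomsky normal form or a partial lattice $\mathfrak B(L,F)$.*

The sentences will be the strings that contain an error, as in the languages of invalid computations [9], and the correct strings will be nested counters in the style of Stockmeyer [10]. The new difficulty is that a random tree must be likely to find the error. It is unlikely to join any two prescribed positions. We therefore repeat each digit of a counter on a Cantor-like set of positions. Whenever the copies disagree, there will be either two adjacent copies that disagree, or two large neighbouring groups that do.

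Throughout this section we fix a number $k\ge3$ of levels and a large constant $\ell_0$. Implied constants may depend on both.

We describe the grammar in monadic second order logic (MSO). By [11], the leaf-labelled binary trees satisfying an MSO sentence are accepted by a finite bottom-up tree automaton. Taking its states as non-terminals, and adding a start symbol, gives a grammar in Chomsky normal form whose parse trees have exactly those shapes and yields. Regular properties of the string of leaves, and of its definable subsequences, are expressible in MSO.

### 6.1 Codewords

For each *parameter* $\ell\ge\ell_0$ we define widths $r_s$ and masks $M_s\subseteq[0,r_s)$, and we write $q_s=|M_s|$.

- $r_0=8\ell$, and $M_0$ consists of the multiples of 8 below $r_0$.
- $r_{s+1}=2^{q_s}$, and $M_{s+1}$ consists of the numbers whose $q_s$-digit binary expansion begins with 1, ends with 000, and has no two adjacent 1s.

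All widths, and all members of masks, are multiples of 8. The size $q_{s+1}$ is a Fibonacci number, of order $r_{s+1}^{0.694\dots}$. So if $\ell_0$ is large enough,
$$r_s^{1/2}\le q_s\quad(s\ge0),\qquad q_s\le r_s^{0.7}\ \text{ and }\ \min M_s\ge r_s/2\quad(s\ge1).\tag{5}$$

Let $\Gamma=\{0,1\}^2$, so that a string $x=x_0\dots x_{r-1}$ over $\Gamma$ has two tracks of bits. We read a track as a number in which position $a$ has weight $2^a$. For $0\le i<2^{r_s}$, let $\langle i\rangle_s\in\Gamma^{r_s}$ have first track $i$ and second track $i+1\bmod2^{r_s}$. The *address* $\mathrm{ad}_s(i)<r_{s+1}$ is the number obtained by keeping just the bits of $i$ at the positions in $M_s$.

For each $g\in\Gamma$ the alphabet has letters $g$ and $\bar g$ of level 0, and a letter $[g]_s$ of each level $s=1,\dots,k$. All of these *display* $g$. There is also a separator $\diamond$, which has no level.

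**Definition 5.** The *codeword* $E_s(x)$ of level $s$, for $x\in\Gamma^{r_s}$, is given by
$$E_0(x)=x_0\dots x_{r_0-1}\,\bar x_{r_0-1}\dots\bar x_0,\qquad E_{s+1}(x)=\prod_{i=0}^{2^{r_s}-1}E_s(\langle i\rangle_s)\,[x_{\mathrm{ad}_s(i)}]_{s+1}.$$
A string is *legal* if it has the form $\diamond\,u_{\ell_0}\diamond u_{\ell_0+1}\diamond\dots\diamond u_\ell\,\diamond$, where each $u_j$ is a codeword of level $k$ with parameter $j$. Let $L_k$ be the set of non-empty strings that are not legal.

The lengths of the legal strings form an infinite set with unbounded gaps, so $L_k$ is not regular.

Put $D_0=\Gamma^+\bar\Gamma^+$ and $D_{s+1}=(D_s[\Gamma]_{s+1})^+$. A string is *well shaped* if it is in $\diamond(D_k\diamond)^+$. In such a string an *$s$-block* is a maximal substring of letters of level at most $s$. For $s<k$, an *$s$-cell* is an $s$-block together with the next letter, its *terminator*. Thus an $(s+1)$-block is a sequence of $s$-cells. If the block of a cell is $E_s(x)$, we speak of the tracks of $x$ as the tracks of the cell, and of the address of its first track as the address of the cell.

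Let $y_s=|E_s(x)|+1$ be the length of such a cell. Then $y_{s+1}=2^{r_s}y_s+1$. By (5) we have $r_{s-1}\le\log^2r_s$, so
$$\log y_s=O(r_{s-1})=O(\log^2r_s)\qquad(s\ge1).\tag{6}$$

A codeword can be read both forwards and backwards.

**Lemma 5.** *In $E_s(x)$ there are positions $f_0<\dots<f_{r_s-1}$ and $b_{r_s-1}<\dots<b_0$, independent of $x$, such that the letters at $f_a$ and $b_a$ display $x_a$. These two sets, and their subsets with $a\in M_s$, are defined by MSO formulas independent of $\ell$.*

*Proof.* This is clear for $s=0$. Suppose it holds for $s$. Then in the $i$th cell of $E_{s+1}(x)$ we can test any regular property of the bits of $i$, with the mask marked.

Let $f_a$ be the terminator of the cell $i$ that has address $a$ and has all bits outside $M_s$ zero. Let $b_a$ be the terminator of the cell $i$ that has address $a$, has bit $j+1$ opposite to bit $j$ for each $j\in M_s$, and has all remaining bits zero. The first of these numbers $i$ increases with $a$ and the second decreases. Both forms of $i$ are regular properties, and so is the condition $\mathrm{ad}_s(i)\in M_{s+1}$. ∎

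### 6.2 Ties

Let $A$ and $B$ be $s$-cells, with $A$ to the left of $B$, whose blocks are codewords with parameter $\ell$. A bracketing *ties* $A$ to $B$ if, for every $a\in M_s$, it contains the span whose first letter is $f_a$ in $A$ and whose last letter is $b_a$ in $B$.

A tie lets the tree compare addresses. Let $\mathrm{Match}(A,B)$ be the MSO formula stating that there is a set of nodes with the following properties:

- taking first leaves maps it bijectively onto the masked forward positions of $A$;
- taking last leaves maps it bijectively onto the masked backward positions of $B$;
- at each of its nodes, these two leaves display the same first bit.

Such nodes are nested, so they must pair $f_a$ with $b_a$. Hence $\mathrm{Match}(A,B)$ holds if and only if $A$ is tied to $B$ and their addresses are equal.

**Lemma 6.** *Let $s<k$ and $\min M_s\le j\le r_s$. Suppose that a string contains two groups of $2^j$ consecutive $s$-cells, whose blocks are codewords with parameter $\ell$, and that at most one letter separates the groups. Number the cells of each group from $0$. Let $P$ be the set of numbers below $2^j$ that have some prescribed bits at the positions in $M_s\cap[0,j)$.*

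*Then with probability at least $2^{-O(\ell^2)}$ a random bracketing ties a cell of the left group to a cell of the right group, both with numbers in $P$.*

*Proof.* Write $q=q_s$, $y=y_s$ and $W=2^jy$, and let the string have length $n$. The sequence $\tau_n=t_n/4^{n-1}$ is decreasing and is $\Theta(n^{-3/2})$. By repeated contraction, a chain of nested spans of lengths $n_1<\dots<n_p$ belongs to a random bracketing with probability
$$\tau_{n_1}\cdot\prod_{i=2}^p\tau_{n_i-n_{i-1}+1}\cdot\frac{\tau_{n-n_p+1}}{\tau_n}.\tag{7}$$
For the $q$ spans of a tie, the middle product is a number $\gamma\ge y^{-O(q)}$ that does not depend on the two cells. The last factor is at least 1. If $s=0$, a single tie therefore has probability at least $\tau_{2W+1}\gamma\ge2^{-O(\ell\log\ell)}$, and we are done.

For $s\ge1$ we show, by the second moment method, that the probability is bounded below by a positive constant. At most one of the top three of the $j$ bits is prescribed. So we can shrink $P$ by fixing these three bits to values that are not all equal. Every remaining cell has at least $W/8$ letters of its own group on each side. Thus every span of a tie has length between $W/4$ and $2W$, and omits at least $W/4$ letters, hence at least $n/9$. By (7), each tie has probability $\Theta(\pi)$, where $\pi=\gamma W^{-3/2}$. Let $Z$ count the tied pairs in $P\times P$. Then $\mathbb EZ=\Theta(\zeta)$, where $\zeta=|P|^2\pi$.

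Consider two pairs $(i_1,i_2)$ and $(i_1',i_2')$ at distance $\Delta=\max(|i_1-i_1'|,|i_2-i_2'|)\ge2$. If both are tied then their $2q$ spans all overlap, and so are nested. On one side, the ends of one tie lie at least $(\Delta-1)y$ letters beyond all the ends of the other. So every span of the one contains every span of the other, and by (7) the probability that both pairs are tied is
$$O\bigl(\pi\gamma(\Delta y)^{-3/2}\bigr).\tag{8}$$

Let $\mu_t=|M_s\cap[0,t)|$. We have $|P|\ge2^{j-\mu_j-3}$, and $\mu_j-\mu_t\le(j-t)/8+1$ for $t\le j$. An aligned dyadic interval of length $2^t$ therefore contains at most
$$2^{t-\mu_t}\le16\,|P|\,2^{-7(j-t)/8}$$
members of $P$. Fix one pair, and group the others according to the $t$ with $2^{t-1}\le\Delta<2^t$. This gives
$$\sum\Delta^{-3/2}=O\Bigl(\sum_{t\le j}|P|^2\,2^{-7(j-t)/4}\,2^{-3t/2}\Bigr)=O\bigl(|P|^22^{-3j/2}\bigr).$$
At most nine pairs are within distance 1 of a given pair. Together with (8), we obtain $\mathbb EZ^2=O(\zeta+\zeta^2)$. So $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ is at least a constant times $\min(1,\zeta)$. Finally, by (5) and (6),
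$$\log\zeta\ \ge\ j/2-O(q\log y)\ \ge\ r_s/4-O\bigl(r_s^{0.7}\log^2r_s\bigr),$$
which is bounded below. ∎

### 6.3 Errors

At level 0 we can afford to check strings directly. Below, $p$ and $p'$ are letters not of level 0. The following strings are *forbidden*.

- (a) $pzp'$, where $z\in D_0$ is not of the form $x_0\dots x_{r-1}\bar x_{r-1}\dots\bar x_0$.
- (b) $pz\sigma z'$ with $|z'|>|z|+\eta$, and $pz\sigma z'p'$ with $|z'|<|z|+\eta$. Here $z,z'$ are non-empty strings of level 0 letters, $\sigma$ is a non-empty string of other letters, and $\eta$ is 16 if $\sigma$ contains $\diamond$ and 0 otherwise.
- (c) $\bar g\,z\,[h]_1\,z'g'$, where $g,g',h\in\Gamma$, $z\in\bar\Gamma^*$, $z'\in\Gamma^*$, $|z|=|z'|$, and the second bit of $g$ differs from the first bit of $g'$.

The forbidden strings form a context free language. Fix a grammar $G_0$ for it in Chomsky normal form.

**Definition 6.** A bracketed string *shows an error* if one of the following holds, for some level $s$ where one is mentioned.

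1. The string is not well shaped, or its first 0-block does not have length $16\ell_0$.
2. Some subtree, with its leaves, is the shape of a parse tree of $G_0$.
3. Some $(s+1)$-block, read by the formulas of Lemma 5, violates one of these conditions:
   - the first cell has first track zero;
   - in each cell the second track is the successor of the first, with wraparound;
   - the last cell, and no other, has second track zero;
   - if the tracks of a cell other than the last agree on the mask, then it has the same terminator as the next cell.
4. $\mathrm{Match}(A,B)$ holds for two $s$-cells of one $(s+1)$-block that have different terminators.
5. $\mathrm{Match}(A,B)$ holds for $s$-cells in consecutive $(s+1)$-blocks of one $(s+2)$-block, and the second bit displayed by the terminator of $A$ differs from the first bit displayed by the terminator of $B$.

This is an MSO property. Let $G_k$ be the corresponding grammar, so that a bracketing derives a string if and only if it shows an error. By Definition 5, no bracketing of a legal string shows an error. For (c) and clause 5, this is because the second track of $\langle i\rangle$ is the first track of $\langle i+1\rangle$.

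**Lemma 7.** *Let $w\in L_k$. Then $p_1(w)\ge2^{-O(\ell^2)}$ for some $\ell$ such that either $\ell=\ell_0$, or $w$ contains a codeword of level $k$ with parameter $\ell-1$. In particular $L(G_k)=L_k$.*

*Proof.* Clauses 1 and 3 do not depend on the bracketing, so we may assume that neither holds. Write $w=\diamond\,u_{\ell_0}\diamond u_{\ell_0+1}\diamond\cdots$ with each $u_j\in D_k$. Let $\ell$ be least such that $u_\ell$ is not a codeword of level $k$ with parameter $\ell$. Call a $t$-block of $u_\ell$ *bad* if it is not a codeword of level $t$ with parameter $\ell$. Take the leftmost bad block of the lowest level at which there is one.

Suppose that this level is 0. If the block has length $16\ell$, it gives a forbidden substring of type (a). Otherwise it is not the first 0-block of $w$, and the preceding 0-block has the right length, so we obtain one of type (b). In both cases the substring can be chosen of length $O(\ell)$. By (4), clause 2 holds with probability at least $2^{-O(\ell)}$.

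Suppose now that the level is $s+1$. All the $s$-blocks of $u_\ell$ are codewords with parameter $\ell$. There are two cases.

*Case 1: the second track of some cell of the bad block differs from the first track of the next cell, say at position $a$.* If $s=0$ we have a forbidden substring of type (c) and length $O(\ell)$, and we finish as before. If $s\ge1$, the two $s$-blocks are groups of $2^{r_{s-1}}$ cells of level $s-1$, separated by one letter. Any tie between their cells of address $a$ makes clause 5 true. Apply Lemma 6 at level $s-1$, with $j=r_{s-1}$.

*Case 2: there is no such cell.* Since clause 3 fails, the blocks of the cells are exactly $E_s(\langle0\rangle_s),\dots,E_s(\langle2^{r_s}-1\rangle_s)$. As the block is bad, two cells with the same address $a$ have different terminators. Take a shortest aligned dyadic interval of cells that contains two such cells of address $a$, and let its length be $2^{j+1}$.

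By minimality, each half contains cells of address $a$, these have one terminator within each half, and the two terminators differ. Also $j\notin M_s$, and the cells of address $a$ have the same set $P$ of numbers in the two halves.

If $j<\min M_s$, all cells of the interval have address $a$. Then the two cells at its middle make clause 3 true, contrary to our assumption. So Lemma 6 applies to the two halves, and the tie that it provides makes clause 4 true. ∎

### 6.4 Partial lattices

To pass to a partial lattice we use the familiar device of giving each category its own marker, as in the context sensitive example of [1].

**Lemma 8.** *For every grammar $G$ in Chomsky normal form there is a partial lattice $\mathfrak B(L,F)$ with the same sentences, in which every bracketing that is a derivation in $G$ is again a derivation.*

*Proof.* For each non-terminal $V$, let $Y(V)\subseteq\Sigma^+$ be its yield and let $\#_V$ be a new letter. Put
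$$L=L(G)\cup\bigcup_V\#_VY(V),\qquad F=\{(\lambda,\lambda)\}\cup\{(\#_V,\lambda)\mid V\text{ a non-terminal}\}.$$
Each $Y(V)$ is a concept. A rule $V\to V_1V_2$ gives $Y(V_1)\circ Y(V_2)\le Y(V)$, a rule $V\to a$ gives $\mathcal C(a)\le Y(V)$, and $Y(S)\le L$. So derivations are preserved.

Conversely $w\in\phi(w)$ for every $w$, by [1, Lemma 2]. Hence every sentence is in $L$, and no $\phi(w)$ is empty. No context of $F$ accepts the string $\#_V$, so $\phi(\#_V)=\top$. No context of $F$ accepts a string that begins with two markers, so $\top\circ\phi(w)=\top$ for every $w$. By induction, $\phi(\#_Vw)=\top\not\le L$. Thus no marked string is a sentence. ∎

*Proof of Theorem 4.* Let $w\in L_k$ have length at most $n$, and take $\ell$ from Lemma 7. If $\ell>\ell_0$, then for the parameter $\ell-1$ we have $q_k\le r_k\le n$, by Lemma 5. By (5), $q_s=\log r_{s+1}\le2\log q_{s+1}$. So $\ell-1=q_0=O(\log^{(k)}n)$ for large $n$. Therefore
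$$\rho_{G_k}(n)\ \ge\ 2^{-O\left((\log^{(k)}n)^2\right)}\ \ge\ 1/\log^{(k-2)}n$$
for all large $n$. Since $k$ was arbitrary, this proves the theorem for context free grammars. Lemma 8 gives it for partial lattices. ∎

## 7 Relation to other formalisms

### 7.1 Groupoids

The closest earlier work concerns finite groupoids, that is, finite sets with a binary operation. A groupoid accepts a string if some bracketing evaluates into a given subset, and the languages accepted are the context free ones [12]. Several algebraic conditions are known to force regularity. They include being a quasigroup [13], having a multiplication monoid in the variety DA [14], and being conservative [15]; see also [16].

Our condition is of a different kind, since it counts the accepting bracketings and assumes nothing about the operation. A groupoid is a grammar in Chomsky normal form, once a start symbol is added. So Theorem 3 shows that every language recognised with bounded error by a finite groupoid under uniformly random bracketing is regular.

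### 7.2 Context free grammars

Church and Patil [17] discussed constructions that are ambiguous in every possible way, with a Catalan number of parses. Theorem 2 shows that a binary grammar whose sentences all have, to within a constant factor, this many distinct tree shapes generates a regular language. Theorem 1 gives a statement with no probabilities in it.

**Corollary 1.** *Let $G$ be a grammar in Chomsky normal form for a non-regular language. There is a fixed string $u$ such that, for every $K$, some sentence has $K$ occurrences of $u$, none of which is a constituent in any parse tree of that sentence.*

*Proof.* Let $\kappa(u)$ be the set of non-terminals that derive $u$. Let $J(l,X,r)=1$ if and only if $S\Rightarrow^*lVr$ for some $V\in X$. The exceptions are the spans of sentences that are constituents in no parse tree. Apply Theorem 1. ∎

Theorem 1 is close in spirit to the block cancellation theorem of Ehrenfeucht, Parikh and Rozenberg [18], which also derives regularity from deletions by a Ramsey argument. Their hypothesis supplies a harmless deletion for every division of a substring into sufficiently many blocks. Ours only bounds the number of places at which substitution fails, and Lemma 1 is needed to find the deletion.

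### 7.3 Categorial grammars

The associative Lambek calculus is structurally complete [19], and it generates non-regular languages. There is no conflict, because the types needed for an arbitrary bracketing grow with the sentence. Suppose that only finitely many types may label the nodes of a tree, with $X$ and $Y$ combining to $Z$ when $X,Y\to Z$ is derivable. We then have a grammar in Chomsky normal form. By Theorem 2, if the language is not regular, no finite set of types retains a fixed positive fraction of the bracketings of every sentence.

## 8 Conclusion

We have determined how much of the associativity of the syntactic concept lattice a finite grammar can retain. A regular language can keep all of its bracketings. A non-regular language cannot keep any constant fraction, and the boundary lies at the reciprocals of the iterated logarithms. The same boundary governs the number of random bracketings over which a parser must take a meet. Thus adding contexts to a partial lattice may add spurious ambiguity, but for a non-regular language some strings will always fail the substitution test at unboundedly many places in a sentence.

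One question is left open. Theorem 2 applies in particular to the partial lattices $\mathfrak B(L,F)$ that generate exactly $L$, which define the language class studied in [1]. The lattices of Lemma 8 generate a proper subset of the language from which they are built, so we have not shown that the bound is the best possible within that class. There every category is visible in the sentences through finitely many contexts, and this may force the fraction to decay much faster.
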